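# A Short Proof of Geometric Convergence for Forward Basis Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward basis selection minimizes a convex function over a dictionary by adding one atom at a time and re-optimizing all the weights. Yuan and Yan (2012) proved that, on the simplex, it approaches the value of any sparse competitor at a geometric rate. We prove this theorem by one substitution: every atom of the competitor that the iterate lacks is replaced by the atom just selected. The proof uses no auxiliary lemma, no optimality condition and no case distinction. It removes a Lipschitz assumption and at least halves the iteration bound. It also covers the $\ell_1$-ball, and it survives when the re-optimization is cut to one projected gradient step. For completeness, the two sublinear theorems of the same paper are derived with their exact constants by the classical Frank–Wolfe argument.

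## 1 Introduction

The subject of this paper is the minimization of a differentiable convex function $f$ over combinations of a few atoms from a dictionary $V$ in a Euclidean space:

$$\min_x f(x),\quad \text{s.t. } x\in\mathcal H(U)\ \text{ for some } U\subseteq V,\ |U|\le K. \tag{1}$$

Here $\mathcal H(U)$ is the linear, non-negative or convex hull of $U$. Sparse regression, low-rank matrix learning and the Lasso are typical instances.

Yuan and Yan (2012), cited below as [YY], analyzed a greedy method for (1) called forward basis selection (FBS). Their Theorems 1 and 3 give $O(1/\epsilon)$ iteration bounds for bounded dictionaries. Their Theorem 2 gives an $O(\ln(1/\epsilon))$ bound on the simplex, governed by the sparsity of the competitor rather than the dimension. We take Theorem 2 as the main theorem, since it is the one they present as the first of its kind and it has by far the longest proof.

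That proof estimates the progress of a step toward the selected atom. The atom stays far away even when the iterate is close to the competitor, so the step must be tuned to the current error and clipped to remain feasible. We step instead toward the competitor itself, after moving the weight of its missing atoms onto the selected one. This point is feasible and is at least as good as the competitor for the linearized objective. Its distance from the iterate is larger by a factor of at most $\sqrt{S+1}$, where $S$ is the sparsity. With a constant step size, the smoothness term then cancels against the strong convexity term.

We also prove Theorems 1 and 3 of [YY], which are called the main results of their respective subsections. Our proofs of these two need no external lemma, but they are essentially the textbook Frank–Wolfe proof, and we do not claim to simplify that proof.

### 1.1 Notation

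We write $\mathcal L(U)$, $\mathcal L^+(U)$ and $\mathcal L^\triangle(U)$ for the linear, non-negative and convex hulls of $U$. The set of linear combinations of at most $k$ atoms is $\mathcal L_k(V)$. The canonical basis vectors are $e^i$, and $\triangle_N$ is the probability simplex in $\mathbb R^N$. The dictionary has *radius* $A$ if $\|v\|\le A$ for all $v\in V$, and it is *symmetric* if $V=-V$.

Positive numbers $\rho_+(k)$ and $\rho_-(k)$ are *restricted smoothness* and *restricted strong convexity* constants of $f$ if, respectively,

$$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\frac{\rho_+(k)}2\|x'-x\|^2, \tag{2}$$

$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\frac{\rho_-(k)}2\|x'-x\|^2 \tag{3}$$

for all $x,x'\in\mathcal L(V)$ with $x'-x\in\mathcal L_k(V)$.

### 1.2 Forward Basis Selection

Let $K\ge1$. For $k=1,\dots,K$, FBS computes

$$u^{(k)}\in\arg\min_{u\in V}\langle\nabla f(x^{(k-1)}),u\rangle,\qquad U^{(k)}=U^{(k-1)}\cup\{u^{(k)}\}, \tag{4}$$

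$$x^{(k)}\in\arg\min_{x\in\mathcal H(U^{(k)})}f(x). \tag{5}$$

As in [YY], the minima are assumed to be attained. Ties may be broken arbitrarily. For a fixed competitor $\bar x$, which need not be optimal, we put $\epsilon_k:=f(x^{(k)})-f(\bar x)$.

The linear and non-negative versions start from $x^{(0)}=0$ and $U^{(0)}=\emptyset$. The convex version starts from any $x^{(0)}\in V\cup\{0\}$, with $U^{(0)}=\{x^{(0)}\}$. The proofs in [YY] tacitly keep the starting point available in this way, because they treat the segment from $x^{(0)}$ to $u^{(1)}$ as feasible. Remark 1 shows that some such convention is necessary.

Section 2 states the results for convex hulls, beginning with the main theorem. Section 3 treats the other two hulls, and Section 4 gives two applications. Earlier proofs are compared in Section 5, and Section 6 concludes. All proofs are in Appendix A.

## 2 Convex Sparse Approximation

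In this section $\mathcal H=\mathcal L^\triangle$.

### 2.1 V is Finite

For $V=\{v_1,\dots,v_N\}$, we follow [YY] and work with the weights, through $g(\alpha):=f(\sum_i\alpha_iv_i)$. The algorithm is then FBS for $g$ over $\{e^1,\dots,e^N\}$. Step $k$ selects an index $j^{(k)}$ minimizing $[\nabla g(\alpha^{(k-1)})]_j$ and re-optimizes. The constants $\rho_\pm$ refer to $g$ and the canonical basis, and $\epsilon_k=g(\alpha^{(k)})-g(\bar\alpha)$.

**Theorem 1** (strengthening [YY, Theorem 2]). *Let $\bar\alpha\in\triangle_N$ have at most $S$ nonzero entries. Suppose that $g$ has constants $\rho_+(K+1)$ and $\rho_-(K+S)$, and set*

$$\theta:=\frac{\rho_-(K+S)}{(S+1)\,\rho_+(K+1)}. \tag{6}$$

*Then $\epsilon_k\le(1-\theta)\epsilon_{k-1}$ for $1\le k\le K$. In particular, if $\epsilon_0,\epsilon>0$ and $K\ge\theta^{-1}\ln(\epsilon_0/\epsilon)$, then $g(\alpha^{(K)})\le g(\bar\alpha)+\epsilon$.*

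Appendix A.1 contains the proof. The original theorem also assumes that $g$ is $L$-Lipschitz and that every $\epsilon_k$ is positive. It requires $K\ge s^{-1}\ln(\epsilon_0/\epsilon)$, where

$$s=\min\left\{\frac{\rho_+(K+1)}{L},\ \frac{\rho_-(K+S)}{4S\rho_+(K+1)}\right\}.$$

Since $S+1\le2S$, we have $\theta\ge2s$. Hence Theorem 1 contains the original statement.

### 2.2 V is Bounded

Without strong convexity, a cruder comparison point suffices. The following form of the Frank–Wolfe estimate holds for all three hulls.

**Lemma 1.** *Let $f$ have smoothness constant $\rho_+(m)$. Suppose that for each $1\le k\le K$, with $x=x^{(k-1)}$, some $y\in\mathcal H(U^{(k)})$ satisfies*

$$\langle\nabla f(x),y\rangle\le\langle\nabla f(x),\bar x\rangle,\qquad y-x\in\mathcal L_m(V),\qquad\|y-x\|\le R.$$

*Put $B:=2\rho_+(m)R^2$. Then $\epsilon_K\le B/(K+t)$ for $t=1$, and also for every real $t\ge1$ with $t\epsilon_0\le B$.*

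**Theorem 2** ([YY, Theorem 3]). *Let $V$ have radius $A>0$, let $f$ have smoothness constant $\rho_+(K+1)$, and let $\bar x\in\mathcal L^\triangle(V)$. Then $\epsilon_K\le8\rho_+(K+1)A^2/(K+1)$. Moreover, $\epsilon_K\le\epsilon$ whenever $\epsilon_0,\epsilon>0$ and*

$$K\ge\log_2\frac{\epsilon_0}{4\rho_+(K+1)A^2}+\frac{8\rho_+(K+1)A^2}{\epsilon}-1. \tag{7}$$

These are proved in Appendices A.2 and A.3. The logarithm in (7) may be negative, and the parameter $t$ serves to cover that situation.

**Remark 1.** Read literally, the convex algorithm in [YY] starts at $0$ with $U^{(0)}=\emptyset$, which forces $x^{(1)}=u^{(1)}$. Under this reading their Theorems 2 and 3 can fail. Take $N=2$, $\bar\alpha=(\frac12,\frac12)$ and

$$g(\alpha)=\tfrac12\|\alpha-(b,b)\|^2,\qquad b=\tfrac14+2^{-60}.$$

Here $\rho_\pm=A=1$, and $g$ is Lipschitz on bounded sets, which is all that strong convexity permits. We have $\epsilon_0=2^{-60}$ and $\epsilon_1=\frac14$, although $K=1$ and $\epsilon=\frac18$ satisfy both iteration conditions.

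Only the first step is affected. Under the literal reading, Appendix A.1 still applies for $k\ge2$ and gives $\epsilon_K\le(1-\theta)^{K-1}\epsilon_1$. The first bound of Theorem 2 also remains valid, because its proof uses step size $1$ at $k=1$.

## 3 Extensions

### 3.1 Sparse Approximation over the Linear Hull

Let $\mathcal H=\mathcal L$. For $\bar x\in\mathcal L_S(V)$, let $C_S(\bar x)$ be the infimum of $\sum_v|a_v|$ over the representations $\bar x=\sum_va_vv$ with at most $S$ atoms.

**Theorem 3** ([YY, Theorem 1]). *Let $V$ be symmetric with radius $A$, let $f$ have smoothness constant $\rho_+(1)$, and let $\bar x\in\mathcal L_S(V)$. Then*

$$\epsilon_K\le\frac{2\rho_+(1)A^2C_S(\bar x)^2}{K+1}.$$

*Thus $\epsilon_K\le\epsilon$ whenever $\epsilon>0$ and $K\ge2\rho_+(1)A^2C_S(\bar x)^2/\epsilon-1$.*

See Appendix A.4 for the proof.

### 3.2 Non-Negative Sparse Approximation

Let $\mathcal H=\mathcal L^+$. Appendix A.1 uses the constraint $\sum_i\bar\alpha_i=1$ only to place the comparison point in the convex hull. Theorem 1 therefore holds for every $S$-sparse $\bar\alpha\ge0$ in the non-negative version.

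Likewise, Appendix A.4 applies to $\bar x=\sum_va_vv$ with all $a_v\ge0$, with $\sum_va_v$ in place of $C_S(\bar x)$. Symmetry of $V$ is not needed there.

## 4 Applications

### 4.1 Sparse Learning over the $\ell_1$-Ball

The ball $\|x\|_1\le\tau$ is the convex hull of $V=\{\pm\tau e^i\}$. Opposite atoms cancel, so the objective is not strongly convex in the weights, and Theorem 1 does not apply directly. The substitution still works.

**Proposition 1.** *Run convex FBS over $V=\{\pm\tau e^i\}$ from $x^{(0)}=0$. Suppose that $f$ has constants $\rho_+(K+1)$ and $\rho_-(K+S)$. If $\bar x$ is $S$-sparse and $\|\bar x\|_1\le\tau$, then $\epsilon_k\le(1-\theta)\epsilon_{k-1}$ for $1\le k\le K$, with $\theta$ as in (6).*

This is proved in Appendix A.5.

### 4.2 Correction by a Single Gradient Step

Our proof never uses the optimality of the previous iterate, so the subproblem (5) need not be solved.

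**Proposition 2.** *In the setting of Theorem 1, start from a vertex of $\triangle_N$. In place of (5), let $\alpha^{(k)}$ be the Euclidean projection of $\alpha^{(k-1)}-\nabla g(\alpha^{(k-1)})/\rho_+(K+1)$ onto the face of $\triangle_N$ indexed by $\mathrm{supp}(\alpha^{(k-1)})\cup\{j^{(k)}\}$. Then the conclusions of Theorem 1 hold.*

This is proved in Appendix A.6.

## 5 Related Work

The proof of [YY, Theorem 2] adapts the unconstrained analysis of Shalev-Shwartz et al. (2010). It averages step estimates over the missing coordinates, invokes first-order optimality on the active face, and minimizes a quadratic over $[0,1]$. It then splits into two cases, one of which uses the Lipschitz constant. The Cauchy–Schwarz bound on the missing weight already appears in these works, and we borrow it from them.

Convex FBS is also known as fully corrective Frank–Wolfe. Lacoste-Julien and Jaggi (2015) proved its linear convergence on polytopes through the pyramidal width, which Peña and Rodríguez (2019) recast as a facial distance and localized. On the simplex the pyramidal-width rate deteriorates with $N$, so it does not give Theorem 1. Rates that depend on sparsity follow from the mass transfer lemmas of Garber and Meshi (2016, Lemma 2) and Garber (2026, Lemmas 1 and 3). Those results concern different algorithms and an optimal competitor.

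The shortest proof of [YY, Theorem 2] that we can assemble from this literature has four steps:

1. Bound the weight to be moved by Cauchy–Schwarz.
2. Use optimality of the previous correction to identify the pairwise gap with the Frank–Wolfe gap.
3. Use strong convexity to eliminate the distance, bounding the error by the squared gap.
4. Optimize the step size, treating the clipped step separately.

Our proof keeps the first step and replaces the other three by the single chain (A.3). No gap is introduced.

The closest earlier idea is the local linear optimization oracle of Garber and Hazan (2016). It builds a nearby point with small linearized value by moving weight from the iterate's worst atoms to the selected atom, in an amount set by a prescribed radius. Garber and Wolf (2021) continue this line for corrective methods, with rates that involve the ambient dimension unless strict complementarity holds. As we recall it, Pieper and Walter (2021) also lump weight of the iterate onto a new atom. We move the weight of the *competitor*, and only in the analysis, so no radius has to be chosen or tracked.

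Cancelling smoothness against strong convexity with a constant step is familiar from Nesterov (2013) and, for Frank–Wolfe methods, from Allen-Zhu et al. (2017). The update in Proposition 2 is essentially the norm-corrective step of Locatello et al. (2017). Lemma 1 is the argument of Frank and Wolfe (1956) and Jaggi (2013), in the telescoping form described by Bansal and Gupta (2017).

## 6 Conclusion

The geometric rate of FBS on the simplex follows from one comparison point and one application of Cauchy–Schwarz. The resulting theorem has fewer hypotheses and a better constant than the original. The same argument handles the non-negative orthant, the $\ell_1$-ball and correction by a single gradient step.

## Appendix A: Technical Proofs

No result from the literature is used below.

### A.1 The Proof of Theorem 1

*Proof.* Write $\rho_+=\rho_+(K+1)$ and $\rho_-=\rho_-(K+S)$. Applying (2) and (3) to the points $0$ and $e^1$ gives $\rho_-\le\rho_+$, so $0<\theta<1$.

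Fix $k\le K$, and put $\alpha=\alpha^{(k-1)}$, $j=j^{(k)}$ and $G=\nabla g(\alpha)$. Move the weight of the missing coordinates $M:=\{i\ne j:\bar\alpha_i>0=\alpha_i\}$ onto $j$:

$$y:=\bar\alpha+\sum_{i\in M}\bar\alpha_i(e^j-e^i).$$

Then $y\in\triangle_N$ is supported on $\mathrm{supp}(\alpha)\cup\{j\}$, so the segment from $\alpha$ to $y$ is feasible in (5). Since $G_j$ is the smallest entry of $G$,

$$\langle G,y\rangle\le\langle G,\bar\alpha\rangle. \tag{A.1}$$

The vector $y-\alpha$ is obtained from $\bar\alpha-\alpha$ by collecting the at most $S+1$ entries indexed by $M\cup\{j\}$ into their sum at position $j$. By Cauchy–Schwarz,

$$\|y-\alpha\|^2\le(S+1)\|\bar\alpha-\alpha\|^2. \tag{A.2}$$

The iterate $\alpha$ is $K$-sparse, so $y-\alpha$ is $(K+1)$-sparse and $\bar\alpha-\alpha$ is $(K+S)$-sparse. Using in turn (5), (2), the bounds (A.1) and (A.2) with $\theta(S+1)\rho_+=\rho_-$, and (3), we get

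$$\begin{aligned}
g(\alpha^{(k)})&\le g\big(\alpha+\theta(y-\alpha)\big)\\
&\le g(\alpha)+\theta\langle G,y-\alpha\rangle+\frac{\theta^2\rho_+}{2}\|y-\alpha\|^2\\
&\le g(\alpha)+\theta\Big(\langle G,\bar\alpha-\alpha\rangle+\frac{\rho_-}{2}\|\bar\alpha-\alpha\|^2\Big)\\
&\le g(\alpha)+\theta\big(g(\bar\alpha)-g(\alpha)\big).
\end{aligned} \tag{A.3}$$

This is $\epsilon_k\le(1-\theta)\epsilon_{k-1}$. If $\epsilon_0>0$, it follows that $\epsilon_K\le(1-\theta)^K\epsilon_0\le\exp(-\theta K)\,\epsilon_0$. □

### A.2 The Proof of Lemma 1

*Proof.* For $\eta\in[0,1]$, the point $x+\eta(y-x)$ is feasible in (5). By hypothesis and convexity,

$$\langle\nabla f(x),y-x\rangle\le\langle\nabla f(x),\bar x-x\rangle\le-\epsilon_{k-1}.$$

So (2) gives $\epsilon_k\le(1-\eta)\epsilon_{k-1}+B\eta^2/4$. Put $n=t+k-1\ge1$, take $\eta=2/(n+1)$, and multiply by $n(n+1)$:

$$n(n+1)\epsilon_k\le(n-1)n\,\epsilon_{k-1}+B.$$

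Summing over $k=1,\dots,K$ yields

$$(t+K-1)(t+K)\epsilon_K\le(t-1)t\,\epsilon_0+KB\le(t+K-1)B,$$

where the last inequality holds because $t=1$ or $t\epsilon_0\le B$. Divide by $(t+K-1)(t+K)>0$. □

### A.3 The Proof of Theorem 2

*Proof.* Take $y=u^{(k)}$. Since $\bar x$ is a convex combination of atoms, (4) gives $\langle\nabla f(x),y\rangle\le\langle\nabla f(x),\bar x\rangle$. The vector $y-x$ involves at most $K+1$ atoms and has norm at most $2A$. Hence Lemma 1 applies with $B=8\rho_+(K+1)A^2$, and $t=1$ gives the first claim.

Condition (7) says that $K+\log_2(B/\epsilon_0)\ge B/\epsilon$. The value $t=\max\{1,B/\epsilon_0\}$ is admissible in Lemma 1 and is at least $\log_2(B/\epsilon_0)$. Therefore $\epsilon_K\le B/(K+t)\le\epsilon$. □

### A.4 The Proof of Theorem 3

*Proof.* Put $x=x^{(k-1)}$, $G=\nabla f(x)$, $C=C_S(\bar x)$ and $y=x+Cu^{(k)}$. The function $\lambda\mapsto f(\lambda x)$ on $\lambda>0$ is minimized at $\lambda=1$, so $\langle G,x\rangle=0$.

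By (4) and symmetry, $\langle G,av\rangle\ge|a|\langle G,u^{(k)}\rangle$ for all $a\in\mathbb R$ and $v\in V$. Sum this over a representation of $\bar x$, and let $\sum_v|a_v|$ tend to $C$. This gives

$$\langle G,\bar x\rangle\ge C\langle G,u^{(k)}\rangle=\langle G,y\rangle.$$

Now apply Lemma 1 with $m=1$, $R=AC$ and $t=1$. □

### A.5 The Proof of Proposition 1

*Proof.* Put $x=x^{(k-1)}$ and $M=\{i:\bar x_i\ne0,\ x_i\bar x_i\le0\}$. Let $z$ be $\bar x$ with its entries in $M$ set to zero, and let

$$y:=z+\sum_{i\in M}\frac{|\bar x_i|}{\tau}\,u^{(k)}.$$

If $z_i\ne0$, then $x_i$ has the same sign as $z_i$, so $\tau\,\mathrm{sign}(z_i)e^i\in U^{(k-1)}$. Thus $y$ is a non-negative combination of atoms in $U^{(k)}$ with total weight $\|\bar x\|_1/\tau\le1$. Since $0\in U^{(k)}$, it is feasible in (5).

The point $y$ arises from $\bar x$ by replacing atoms with $u^{(k)}$, so the analogue of (A.1) follows from (4). For $i\in M$ we have $x_i^2+\bar x_i^2\le(\bar x_i-x_i)^2$, and therefore

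$$\|y-x\|^2\le\Big(\|z-x\|+\sum_{i\in M}|\bar x_i|\Big)^2\le(S+1)\Big(\|z-x\|^2+\sum_{i\in M}\bar x_i^2\Big)\le(S+1)\|\bar x-x\|^2.$$

This is the analogue of (A.2). The sparsity bounds are unchanged, so (A.3) applies with $f,x,\bar x$ in place of $g,\alpha,\bar\alpha$. □

### A.6 The Proof of Proposition 2

*Proof.* Use the notation of Appendix A.1. The support still grows by at most one index per step. The projection minimizes

$$Q(\beta):=g(\alpha)+\langle G,\beta-\alpha\rangle+\frac{\rho_+}2\|\beta-\alpha\|^2$$

over a face that contains $\alpha$ and $y$. By (2), $g(\alpha^{(k)})\le Q(\alpha^{(k)})\le Q(\alpha+\theta(y-\alpha))$. The last quantity is the second line of (A.3), and the rest of that chain is unchanged. □
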